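# The radius of convergence of the stochastic column-block gradient descent method for sparse nonlinear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how the block size $q$ governs the region of convergence of the stochastic column-block gradient descent method. We treat systems of $n$ unknowns with finite-range couplings in $\mathbb R^d$, such as banded systems, whose Jacobian has bounded Lipschitz entries and is uniformly injective at the root. Neither convexity nor diagonal dominance is assumed. With probability at least $0.9$, the method converges linearly whenever each component of the initial error is at most $c\,q^{-1/2}(1+\log(n/q))^{-(2+d)/4}$. The usual Euclidean argument allows only errors of order $n^{-1/2}$. The exponent $1/2$ of $q$ cannot be lowered in this class, and for large fixed $q$ the radius can tend to zero as $n$ grows. The dependence on $q$ has a threshold. If the relaxation parameter times the ratio of the extreme squared column norms stays below $2$, the radius is at least $c(\log n)^{-d/4}$ for all $q\le n^{1-\varepsilon}$. The constant $2$ is sharp, and one column scaling brings every system of the class below it.

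**Keywords:** Nonlinear equations, Gradient descent method, Block size, Radius of convergence, Maximum norm.

## 1. Introduction

This paper concerns the iterative solution of a large system
$$f(x)=0, \tag{1.1}$$
where $f:\mathcal D\subseteq\mathbb R^n\to\mathbb R^m$ is continuously differentiable and has a root $x^*$. We are interested in sparse systems, in which each equation involves only a few neighbouring unknowns.

Hao [1] applied gradient descent to $\frac12\|f(x)\|_2^2$, with the step size that minimizes the linearized residual. Stochastic block methods for (1.1) were studied in [2]. Jiang, Bao, Xing and Li [3] combined the two ideas in the stochastic column-block gradient descent (SCBGD) method, which takes Hao's step on $q$ random columns of the Jacobian. They left the choice of $q$ open, and the question is raised again in [4].

For convex problems, the influence of the block size on the *rate* is studied in [5], and in [6] for random subspaces with line search. For nonlinear equations one must first know from where the method converges. The available theorems assume convexity or the Polyak–Łojasiewicz inequality [3], or a tangential cone condition [4, 7, 8], on a set that contains all iterates. Such a set is normally a level set or a Euclidean ball. If the hypotheses are known only on a cube around $x^*$, this requires componentwise initial errors of order $n^{-1/2}$. In the experiments of [3], by contrast, the componentwise errors do not decrease with $n$. Dimension-independent theories exist for Newton's method [9] and for relaxations that contract in a maximum norm [10]. SCBGD is not such a contraction, and its step size couples unknowns that are arbitrarily far apart.

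By the *radius of convergence* we mean the supremum of those $\rho$ for which the method converges to $x^*$ with probability at least $0.9$ from every $x^0$ with $\|x^0-x^*\|_\infty\le\rho$. We study it under Assumption 2.1: the couplings have finite range in $\mathbb R^d$, and the Jacobian is bounded, Lipschitz, and uniformly injective at $x^*$. Put
$$p=\frac qn,\qquad \Lambda=1+\log\frac nq,\qquad \chi=\delta\,\frac{\max_i\|\nabla f_{:,i}(x^*)\|_2^2}{\min_i\|\nabla f_{:,i}(x^*)\|_2^2},$$
where $\delta\in(0,2)$ is the relaxation parameter. We prove the following.

1. The radius is at least $c\,q^{-1/2}\Lambda^{-(2+d)/4}$ for all $1\le q\le n$ (Theorem 2.1). In this class the exponent of $q$ is optimal, and some dependence on $n$ is unavoidable (Examples 3.2 and 3.4).
2. If $\chi$ is bounded by a constant less than $2$, the radius is at least $c\,\Lambda^{-d/4}n^{-C/\Lambda}$ (Theorem 2.3). For $q\le n^{1-\varepsilon}$ this is of order $(\log n)^{-d/4}$, whatever the value of $q$. A factor of the form $n^{-C/\Lambda}$ is necessary (Example 3.5).
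3. The threshold $2$ is sharp. Take any Jacobian of the class in which it is exceeded between two positive fractions of the columns. Then a system with this Jacobian has radius $O(q^{-1/2})$ for all $q\le n^{c/\log\log n}$ (Example 3.3).

The reason is that a shared step size can move residual from the other $q-1$ members of a block to a single one. We show that such transfers rarely accumulate. The main tool is a local balance inequality in which the transferred residual appears with constant exactly one (Lemma 2.4). We combine it with two classical devices: exponential weights for inverses of sparse matrices [11, 12], and drift estimates for exponential moments [13].

Our notation is as follows. The Jacobian is $\nabla f(x)$ and its $i$th column is $\nabla f_{:,i}(x)$. Superscripts count iterations and subscripts denote components. The vector $v_\xi$ agrees with $v$ on the index set $\xi$ and is zero elsewhere, and $\mathbf 1_\xi$ is the indicator vector of $\xi$. Products of vectors are componentwise.

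Section 2 recalls the method and proves the convergence theorems. Section 3 contains the examples, and Section 4 concludes.

## 2. Convergence of the stochastic column-block gradient descent method

We begin with the iteration of [3]. At a point $x$ write
$$e=x-x^*,\qquad r=f(x),\qquad g=\nabla f(x)^Tf(x).$$
For a block $\xi\subseteq\{1,\dots,n\}$ the next point is
$$x^+=x-\eta\,g_\xi,\qquad \eta=\delta\,\frac{\|g_\xi\|_2^2}{\|\nabla f(x)g_\xi\|_2^2}, \tag{2.1}$$
with $x^+=x$ if $g_\xi=0$. We allow a prescribed sequence of block sizes and put $p_k=q_k/n$. Unless stated otherwise, $q_k=q$ for all $k$.

> **Algorithm 2.1 (SCBGD [3]).**
> Choose $\delta\in(0,2)$, block sizes $q_k\in\{1,\dots,n\}$ and $x^0$. For $k=0,1,\dots$:
> 1. Draw $\xi_k$ uniformly from the subsets of size $q_k$, independently of the past.
> 2. Obtain $x^{k+1}$ from $x^k$ by (2.1) with $\xi=\xi_k$.

**Assumption 2.1.** The following hold with constants $d,b,L,\sigma>0$.

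i) Every unknown and every equation is assigned a point of $\mathbb R^d$. A closed unit cube contains at most $b$ unknowns and $b$ equations. Each $f_j$ depends only on the unknowns within distance $1$ of it, in the maximum norm of $\mathbb R^d$.

ii) On $\mathcal D=\{x:\|x-x^*\|_\infty\le1\}$, every entry of $\nabla f$ is bounded by $L$ and is $L$-Lipschitz for $\|\cdot\|_\infty$.

iii) The matrix $J=\nabla f(x^*)$ satisfies $\|Jv\|_2\ge\sigma\|v\|_2$ for all $v$.

Banded systems satisfy i) with $d=1$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $d,b,L,\sigma,\delta$. They never depend on $n$, $m$ or $q$.

We identify an index with its point and write $|i-j|$ for the distance. A matrix is *short-range* if its entries vanish between points at distance greater than $2$. It then has boundedly many nonzero entries in each row and column, so its $2$-norm and $\infty$-norm are at most $C$ times its largest entry in modulus. For an unknown $i$, let $\mathcal N_i$ be the set of equations within distance $1$, and put
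$$U_i=\sum_{j\in\mathcal N_i}r_j^2 .$$
Note that $g_i^2\le CU_i$ on $\mathcal D$.

**Lemma 2.1.** *Under Assumption 2.1, the following holds for every sufficiently small constant $R>0$. If $\|e\|_\infty\le R$, then for every block $x^+\in\mathcal D$, $\|e^+\|_\infty\le C\|e\|_\infty$, and*
$$\|r^+\|_2^2\le\|r\|_2^2-c\|g_\xi\|_2^2, \tag{2.2}$$
$$|r_j^+-r_j|\le C\sum_{i\in\xi:\ j\in\mathcal N_i}|g_i|. \tag{2.3}$$
*Let $\mathcal G$ be the event that $\|e^k\|_\infty\le R$ for all $k$. Then*
$$\mathbf E\big[1_{\mathcal G}\|f(x^k)\|_2^2\big]\le\exp\Big(-c\sum_{j<k}p_j\Big)\|f(x^0)\|_2^2, \tag{2.4}$$
*and $x^k\to x^*$ almost surely on $\mathcal G$.*

*Proof.* We have $r=\bar Je$ and $g=Me$, where
$$\bar J=\int_0^1\nabla f(x^*+te)\,dt,\qquad M=\nabla f(x)^T\bar J.$$
The matrices $\nabla f(x)$, $\bar J$, $M$ are short-range and lie within $CR$ of $J$, $J$, $J^TJ$, respectively. For small $R$ their smallest singular values are therefore at least $c$. Hence $\|e\|_2$, $\|r\|_2$, $\|g\|_2$ are comparable, and $c\le\eta\le C$ if $g_\xi\ne0$. This gives $\|e^+\|_\infty\le C\|e\|_\infty\le1$ and (2.3).

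Let $\tilde r=r-\eta\nabla f(x)g_\xi$. By (2.1),
$$\|\tilde r\|_2^2=\|r\|_2^2-(2-\delta)\eta\|g_\xi\|_2^2 .$$
Taylor's formula, applied to each $f_j$ in the unknowns on which it depends, gives $\|r^+-\tilde r\|_1\le C\|g_\xi\|_2^2$. Thus
$$\|r^+\|_2^2-\|\tilde r\|_2^2\le\|r^++\tilde r\|_\infty\|r^+-\tilde r\|_1\le CR\|g_\xi\|_2^2, \tag{2.5}$$
and (2.2) follows for small $R$.

Finally, $\mathbf E\|g_{\xi_k}\|_2^2=p_k\|g\|_2^2\ge cp_k\|r\|_2^2$ at any such point. Induction up to the first exit from the cube of radius $R$ gives (2.4). The right side of (2.4) is summable in $k$, which gives the last claim. ∎

It remains to estimate the probability of $\mathcal G$.

**Lemma 2.2** (cf. [11, 12]). *Let $K$ be short-range with entries bounded by $C$, and suppose that $\|Kv\|_2\ge c\|v\|_2$ for all $v$. There is a constant $\ell_0\ge3$ such that, for $\ell\ge\ell_0$, $z\in\mathbb R^d$ and $\omega(y)=2^{-|y-z|/\ell}$,*
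$$\|\omega v\|_2\le C\|\omega Kv\|_2 .$$
*Moreover, $\|v\|_\infty\le C\|Kv\|_\infty$.*

*Proof.* If $|y-y'|\le2$, then $|\omega(y)/\omega(y')-1|\le C/\ell$. Therefore
$$c\|\omega v\|_2\le\|K(\omega v)\|_2\le\|\omega Kv\|_2+C\ell^{-1}\|\omega v\|_2,$$
and the last term can be absorbed. For the second claim, take $\ell=\ell_0$ and place $z$ at a largest entry of $v$. ∎

Applied to $K=\bar J$, the lemma gives $\|e^+\|_\infty\le C\|r\|_\infty$ whenever $\|e\|_\infty\le R$. By induction and (2.2), there is a constant $\tau>0$, depending also on $R$, with the following property.

**(P)** *If $\|e^0\|_\infty\le R$ and $\|r^j\|_\infty^2\le\tau$ for all $j<k$, then $\|e^j\|_\infty\le R$ for all $j\le k$. If in addition $\|r^k\|_2^2\le\tau$, then $\mathcal G$ occurs.*

We now localize the residual at a scale $\ell\ge\ell_0$. For $z\in\ell\mathbb Z^d$ define the cut-off
$$\zeta(y)=\min\{1,\max\{0,\,2-|y-z|/\ell\}\}.$$
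It is $1/\ell$-Lipschitz, equals $1$ within distance $\ell$ of $z$, and vanishes beyond distance $2\ell$. Put
$$E_z=\sum_j\zeta_j^2r_j^2,\qquad \bar E_z=w_0\sum_{z'\in\ell\mathbb Z^d}4^{-|z-z'|/\ell}E_{z'},$$
where $w_0=w_0(d)$ makes the weights sum to one. Then
$$\|r\|_\infty^2\le\max_zE_z,\qquad \sum_z\bar E_z=\sum_zE_z\le C\|r\|_2^2 .$$
Let $B_z$ be the set of unknowns within distance $3\ell$ of $z$, and let $n_\ell=C\ell^d\ge1$ be a common bound for the sizes of these sets. The constants in the next two lemmas do not depend on $\ell$.

**Lemma 2.3.** *If $\|e\|_\infty\le R$, then*
$$E_z+\sum_{i\in B_z}(U_i+e_i^2)\le C\bar E_z,\qquad \sum_{i\in B_z}\zeta_i^2g_i^2\ge cE_z-C\ell^{-2}\bar E_z. \tag{2.6}$$

*Proof.* Assigning each equation to a nearest point of $\ell\mathbb Z^d$ shows that $\|\omega r\|_2^2\le C\bar E_z$. Lemma 2.2 gives $\|\omega e\|_2\le C\|\omega r\|_2$. Since $\omega\ge1/16$ within distance $4\ell$ of $z$, the first inequality follows.

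For $K=\bar J$ or $K=M$, the Lipschitz bound on $\zeta$ gives
$$\|K(\zeta e)-\zeta Ke\|_2\le C\ell^{-1}\|e_{B_z}\|_2\le C\ell^{-1}\bar E_z^{1/2}.$$
Also $\|\bar J(\zeta e)\|_2\le C\|M(\zeta e)\|_2$. Hence $\|\zeta r\|_2\le C\|\zeta g\|_2+C\ell^{-1}\bar E_z^{1/2}$, which gives the second inequality. ∎

**Lemma 2.4.** *Let $\|e\|_\infty\le R$, and let $x^+$ be any point for which (2.2) and (2.3) hold with a block $\xi$. Then*
$$|E_z^+-E_z|\le C\sum_{i\in\xi\cap B_z}U_i. \tag{2.7}$$
*If $i$ maximizes $\zeta$ over $\xi\cap B_z\ne\emptyset$, then*
$$E_z^+-E_z\le-c\,\zeta_i^2g_i^2+C\ell^{-2}U_i+\sum_{i'\in\xi\setminus\{i\}}U_{i'}. \tag{2.8}$$

*Proof.* Put $\Delta_j=(r_j^+)^2-r_j^2$. By (2.3), $|\Delta_j|\le C\sum_{i\in\xi:\,j\in\mathcal N_i}U_i$. If $\zeta_j>0$, all unknowns in this sum lie in $B_z$. This proves (2.7).

Let $\mathcal N=\bigcup_{i'\in\xi}\mathcal N_{i'}$ and $\hat\zeta=\min\{1,\zeta_i+1/\ell\}$. Then $\Delta_j=0$ outside $\mathcal N$, and $\zeta_j\le\hat\zeta$ on $\mathcal N$ by the choice of $i$. Write
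$$E_z^+-E_z=\hat\zeta^2\sum_j\Delta_j+\sum_{j\in\mathcal N}(\hat\zeta^2-\zeta_j^2)(-\Delta_j).$$
By (2.2), the first term is at most $-c\hat\zeta^2g_i^2$.

In the second sum, consider first the $j$ that belong to some $\mathcal N_{i'}$ with $i'\in\xi\setminus\{i\}$. Their coefficients lie in $[0,1]$, and $-\Delta_j\le r_j^2$. Together they contribute at most the last term of (2.8).

Every remaining $j$ lies in $\mathcal N_i$ and is affected by $i$ alone. Thus $|\Delta_j|\le C|g_i|U_i^{1/2}$ and $\hat\zeta^2-\zeta_j^2\le4\hat\zeta/\ell$. These terms contribute at most
$$C\ell^{-1}\hat\zeta|g_i|U_i^{1/2}\le\tfrac c2\hat\zeta^2g_i^2+C\ell^{-2}U_i .$$
Since $\hat\zeta\ge\zeta_i$, (2.8) follows. ∎

**Theorem 2.1.** *Let Assumption 2.1 hold and let $\delta\in(0,2)$. There are constants $c,C$ with the following property. Let $q_0=q$, and suppose that*
$$q_k\le q\exp\Big(c\sum_{j<k}p_j\Big)\quad\text{for all }k, \tag{2.9}$$
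*as is the case for a constant block size. Then, for every $x^0\in\mathcal D$,*
$$\mathbf P(\mathcal G)\ge1-C\Lambda^{1+d/2}\Big(\|x^0-x^*\|_\infty^2+\frac qn\|x^0-x^*\|_2^2\Big). \tag{2.10}$$
*On $\mathcal G$ the iterates converge to $x^*$ almost surely, and (2.4) holds.*

*Proof.* Let $\gamma\in(0,1/2]$ be a small constant. Put
$$\ell=\sqrt{\Lambda/\gamma},\qquad\lambda=\Lambda/\tau,\qquad\kappa=\gamma/n_\ell,\qquad\Phi=\sum_z\big(\exp(\lambda E_z)-1\big).$$
In the first two steps we condition on the past and consider iteration $k$, assuming that
$$\|e\|_\infty\le R,\qquad\max_z\lambda E_z\le\Lambda,\qquad p_k\Phi\le\kappa,\qquad p_kn_\ell\le\tfrac12. \tag{2.11}$$

*Step 1: the other members of the block.* Assign each unknown $i$ to a nearest $z$. Then $\zeta=1$ on $\mathcal N_i$, so $U_i\le E_z$. The $U_i$ assigned to $z$ sum to at most $CE_z$. If $E_z>0$, convexity gives $\exp(\lambda U_i)-1\le(U_i/E_z)(\exp(\lambda E_z)-1)$. Hence
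$$\sum_i\big(\exp(\lambda U_i)-1\big)\le C\Phi .$$

Fix $z$ and order $B_z$ by decreasing $\zeta$. Let $\mathcal A_i$ be the event that $i$ is the first element of $B_z$ that lies in $\xi$. Then
$$p_k/2\le p_k(1-n_\ell p_k)\le\mathbf P(\mathcal A_i)\le p_k .$$
Given $\mathcal A_i$, the set $\xi\setminus\{i\}$ is a uniform subset of a set with at least $n-n_\ell\ge n/2$ elements. It contains any $s$ given indices with probability at most $(2p_k)^s$. Expanding the product, we obtain
$$\mathbf E\Big[\prod_{i'\in\xi\setminus\{i\}}\exp(\lambda U_{i'})\,\Big|\,\mathcal A_i\Big]\le\prod_{i'}\Big(1+2p_k\big(\exp(\lambda U_{i'})-1\big)\Big)\le\exp(C\kappa). \tag{2.12}$$

*Step 2: the drift of $\Phi$.* If no $\mathcal A_i$ occurs, then $E_z^+=E_z$. By (2.8) and (2.12),
$$\mathbf E\exp\big(\lambda(E_z^+-E_z)\big)-1\le\sum_{i\in B_z}\mathbf P(\mathcal A_i)\big(\exp(\beta_i-\alpha_i)-1\big),$$
where $\alpha_i=c\lambda\zeta_i^2g_i^2$ and $\beta_i=C\lambda\ell^{-2}U_i+C\kappa$. Since $\lambda\bar E_z\le\Lambda=\gamma\ell^2$, (2.6) gives
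$$\sum_{i\in B_z}\beta_i\le C\gamma,\qquad\sum_{i\in B_z}\alpha_i\ge c\lambda E_z-C\gamma .$$
For $\alpha\ge0$ and $0\le\beta\le1$ we have $\exp(\beta-\alpha)-1\le2\beta-\frac12\min\{\alpha,1\}$. Therefore
$$\mathbf E\exp\big(\lambda(E_z^+-E_z)\big)-1\le p_k\Big(C\gamma-\tfrac14\min\Big\{\sum_{i\in B_z}\alpha_i,\,1\Big\}\Big). \tag{2.13}$$
Fix $\gamma$ so small that $\ell\ge\ell_0$, all $\beta_i\le1$, and the right side of (2.13) is at most $-cp_k$ whenever $\lambda E_z\ge1$.

If $\lambda E_z<1$, we claim that the expected increase of $\exp(\lambda E_z)$ is at most $Cp_k\lambda\bar E_z$. When $\lambda\bar E_z\ge1$, this follows from (2.13). When $\lambda\bar E_z<1$, (2.6) and (2.7) give $\lambda E_z^+\le C$. The increase is then at most $C\lambda|E_z^+-E_z|$, and the claim follows by taking expectations in (2.7).

For $\lambda E_z<1$ we also have $\exp(\lambda E_z)-1\le C\lambda\bar E_z$. Summing over all $z$ gives
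$$\mathbf E\,\Phi^+\le(1-cp_k)\Phi+Cp_k\lambda\|r\|_2^2 .$$
By (2.2), $\mathbf E\|r^+\|_2^2\le(1-cp_k)\|r\|_2^2$. So, for a large constant $C_1\ge1$, the function $\Psi=\Phi+C_1\lambda\|r\|_2^2$ satisfies
$$\mathbf E\,\Psi^+\le(1-c_1p_k)\Psi \tag{2.14}$$
with a constant $c_1>0$. We take $c=c_1$ in (2.9), and we may assume that (2.4) holds with the same constant.

*Step 3: stopping.* We may assume that $\|e^0\|_\infty\le R$ and that $\lambda E_z\le1$ at $x^0$ for all $z$. Otherwise the right side of (2.10) is negative for large $C$, because $\lambda E_z\le C\lambda\ell^d\|e^0\|_\infty^2$. Put
$$Z_k=p\,\Psi(x^k)\exp\Big(c_1\sum_{j<k}p_j\Big),\qquad T=\inf\{k:Z_k>\kappa\},\qquad k_1=\inf\{k:p_kn_\ell>\tfrac12\}.$$
For $k<T$ we have $\lambda E_z\le\log(1+1/p)\le\Lambda$, and hence $\|r^k\|_\infty^2\le\tau$. By (2.9) we also have $p_k\Psi(x^k)\le\kappa$. Together with (P), this shows that (2.11) holds for $k<\min\{T,k_1\}$.

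By (2.14), $Z_{\min\{k,T,k_1\}}$ is a nonnegative supermartingale. The maximal inequality gives
$$\mathbf P(T<\infty,\ T\le k_1)\le\frac{Z_0}{\kappa}\le Cn_\ell\,p\lambda\|r^0\|_2^2\le C\Lambda^{1+d/2}p\|e^0\|_2^2 .$$
Outside this event there are two cases. If $k_1=\infty$, then $T=\infty$ and (P) gives $\mathcal G$. If $k_1<\infty$, then $T>k_1$ and
$$\|r^{k_1}\|_2^2\le\frac{\kappa}{\lambda p_{k_1}}\le\frac{2\gamma}{\lambda}\le\tau,$$
so (P) gives $\mathcal G$ again. ∎

The proof uses the step size only through Lemma 2.1. It therefore covers every rule with bounded steps that achieves the decrease (2.2).

**Corollary 2.2.** *Let Assumption 2.1 hold.*

*i) With a constant block size $q$, the radius of convergence is at least $c\,q^{-1/2}\Lambda^{-(2+d)/4}$.*

*ii) Start within the radius in i) with $q_0=q$. Use each block size $q'$ for $\lceil n/(c_1q')\rceil$ iterations and then double it, up to $n$. Then $\mathbf P(\mathcal G)\ge0.9$. For $0<t<1$, we have $\mathbf E[1_{\mathcal G}\|f(x^k)\|_2^2]\le t$ after $O(n/q+\log(1/t))$ iterations.*

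*iii) If $f$ is affine on $\mathbb R^n$ and the block size is constant, then for all $x^0$ and $t>0$,*
$$\mathbf P\Big(\sup_k\|e^k\|_\infty>t\Big)\le Ct^{-2}\Lambda^{1+d/2}\big(\|e^0\|_\infty^2+p\|e^0\|_2^2\big).$$

*Proof.* Part i) follows from $p\|e^0\|_2^2\le q\|e^0\|_\infty^2$. The schedule in ii) satisfies (2.9) and reaches $n$ after $O(n/q)$ iterations. At that time the right side of (2.4) is at most $p\|r^0\|_2^2\le C$, and afterwards it decreases by a constant factor in each iteration. In iii) the iteration commutes with scaling of the error, so we apply (2.10) to $(R/t)e^0$. ∎

The next theorem removes the factor $q^{-1/2}$ when the columns have similar norms.

**Theorem 2.3.** *Let Assumption 2.1 hold, let the block size $q$ be constant, and suppose that $\chi\le\chi_0<2$. With constants that depend also on $\chi_0$, the condition*
$$\|x^0-x^*\|_\infty\le c\,\Lambda^{-d/4}n^{-C/\Lambda} \tag{2.15}$$
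*implies $\mathbf P(\mathcal G)\ge1-1/n$.*

*Proof.* If $\Lambda$ is at most a constant $\Lambda_0$ and $C\ge\Lambda_0/2$, then (2.15) with small $c$ gives $\|r^0\|_2^2\le\tau$, and (P) applies. So we may assume that $\Lambda$ is large. Put $\ell=\sqrt\Lambda$ and $s=\lfloor\gamma\Lambda\rfloor\ge1$, where $\gamma$ is a small constant. Since $p=\exp(1-\Lambda)$, the number $pn_\ell$ is small. We decrease $R$ as needed, depending on $\chi_0$. This only makes $\mathcal G$ smaller.

*Step 1: long steps are rare.* Let $\|e\|_\infty\le R$ and condition on $\xi\cap B_z=\{i\}$. We claim that, with conditional probability at least $1-Cp$,
$$E_z^+\le E_z-\alpha_i+\beta_i,\qquad\alpha_i=c\zeta_i^2g_i^2,\quad\beta_i=C\ell^{-2}U_i. \tag{2.16}$$
If $|i-z|>2\ell+1$, then $E_z^+=E_z$ and $\zeta_i=0$, so (2.16) holds. Otherwise all unknowns within distance $2$ of $i$ lie in $B_z$. Column $i$ of $\nabla f(x)$ is then orthogonal to the columns in $\xi'=\xi\setminus\{i\}$. Writing $\nu(x)$ for the smallest squared column norm of $\nabla f(x)$, we get
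$$\|\nabla f(x)g_\xi\|_2^2\ge(\nu(x)-CX)\|g_\xi\|_2^2,\qquad X=\sum_{i'\in\xi'}\ \sum_{\substack{i''\in\xi'\setminus\{i'\}\\|i''-i'|\le2}}\frac{g_{i''}^2}{\|g_{\xi'\setminus\{i'\}}\|_2^2},$$
with $0/0=0$.

Draw the $q-1$ elements of $\xi'$ one by one from the complement of $B_z$. Given the first $q-2$, the last one falls within distance $2$ of a given index with probability at most $C/n$. By symmetry, $\mathbf EX\le Cq/n$. For small $R$, Markov's inequality now shows that, with probability at least $1-Cp$, either $g_\xi=0$ or
$$\eta\,\|\nabla f_{:,i}(x)\|_2^2\le1+\chi_0/2<2 .$$
In the first case (2.16) is trivial. In the second, consider the point $x-\eta g_{\{i\}}$. It has the same local energy $E_z^+$ as $x^+$. Its linearized squared residual is
$$\|r\|_2^2-\eta\big(2-\eta\|\nabla f_{:,i}(x)\|_2^2\big)g_i^2 .$$
By the estimate (2.5), it satisfies (2.2) and (2.3) with the block $\{i\}$. Lemma 2.4 gives (2.16).

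*Step 2: a power of the local energies.* Let $\mathcal A_i$ now be the event that $\xi\cap B_z=\{i\}$ and (2.16) holds. Then $p/2\le\mathbf P(\mathcal A_i)\le p$. The event that $\xi$ meets $B_z$ but no $\mathcal A_i$ occurs has probability at most $C(pn_\ell)^2$. On that event $E_z^+\le C\bar E_z$, by (2.6) and (2.7).

Put $H_z=\max\{E_z,\bar E_z\}$. Treating the cases $\alpha_i\ge\beta_i$ and $\alpha_i<\beta_i$ separately, we find that on $\mathcal A_i$
$$(E_z^+)^s-E_z^s\le-E_z^{s-1}\alpha_i+s(E_z+\beta_i)^{s-1}\beta_i .$$
For small $\gamma$ we have $(E_z+\beta_i)^{s-1}\le(1+C\ell^{-2})^sH_z^{s-1}\le2H_z^{s-1}$. Summing over $i$ with (2.6), and using $s\ell^{-2}\le\gamma$, gives
$$\mathbf E(E_z^+)^s-E_z^s\le-cpE_z^s+Cp\big(\gamma+pn_\ell^2C^s\big)H_z^s .$$
Jensen's inequality gives $\sum_z\bar E_z^s\le\sum_zE_z^s$, so $\sum_zH_z^s\le2\sum_zE_z^s$. Choose $\gamma$ small, so that in particular $C^s\le\exp(\Lambda/2)$. Then $pn_\ell^2C^s\le\gamma$ for large $\Lambda$, and the sum of the right sides over $z$ is nonpositive.

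Thus $\sum_zE_z^s$ is a supermartingale until some $E_z$ exceeds $\tau$. By (P) and the maximal inequality,
$$1-\mathbf P(\mathcal G)\le\tau^{-s}\sum_zE_z(x^0)^s\le n\big(C\ell^d\|e^0\|_\infty^2\big)^s .$$
Since $s\ge\gamma\Lambda/2$, this is at most $1/n$ under (2.15). ∎

**Corollary 2.4.** *Let Assumption 2.1 hold, with no condition on $\chi$. Apply SCBGD in the variables $y_i=\|\nabla f_{:,i}(x^0)\|_2\,x_i$. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. If $n\ge2$, $q\le n^{1-\varepsilon}$ and $\|x^0-x^*\|_\infty\le c_\varepsilon(\log n)^{-d/4}$, then the iterates converge linearly to $x^*$ with probability at least $1-1/n$.*

*Proof.* A common factor in the variables does not change the method, so we may multiply all $y_i$ by $2/\sigma$. For small $\|e^0\|_\infty$ the scaling factors then lie in $[1,C]$. The scaled system satisfies Assumption 2.1 with uniform constants, and it has $\chi\le\delta(1+C\|e^0\|_\infty)\le1+\delta/2<2$. Apply Theorem 2.3, noting that $\varepsilon\log n\le\Lambda\le1+\log n$. ∎

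## 3. Examples

In this section we verify the hypotheses for a test problem of [3], and then prove upper bounds on the radius. All examples are analytic.

**Example 3.1** (Broyden tridiagonal problem). Let $n\ge2$ and
$$f_i(x)=(0.5x_i-3)x_i+x_{i-1}+2x_{i+1}-1,\qquad x_0=x_{n+1}=0 .$$

The map $x_i\mapsto3-(11-2x_{i-1}-4x_{i+1})^{1/2}$ sends $[-\sqrt2,0]^n$ into $[-\sqrt2,3-\sqrt{11}]^n$. By Brouwer's theorem it has a fixed point, which is a root $x^*$. The diagonal entries of $J$ have modulus at least $\sqrt{11}$, and the off-diagonal part has norm at most $3$. So Assumption 2.1 holds with $d=1$ and $\sigma=\sqrt{11}-3$.

The squared column norms lie between $4\sqrt{11}$ and $16+6\sqrt2$, whence $\chi<1.85$ for $\delta=1$. By Theorem 2.3, the unscaled method has radius at least $c_\varepsilon(\log n)^{-1/4}$ for all $q\le n^{1-\varepsilon}$. Our constants are not explicit, so this does not certify the particular starting vector used in [3].

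The remaining examples use the *saturated system* of a matrix $J$,
$$f(x)=J\operatorname{sat}(x),\qquad\operatorname{sat}(x)_i=\max\{-1,\min\{1,x_i\}\}. \tag{3.1}$$
It is linear on $\mathcal D$, where we take derivatives from inside, and its only root is $x^*=0$. Once $|x_i|>1$, column $i$ of the Jacobian vanishes. Then $x_i$ never changes again and $\|f(x^k)\|_2\ge\sigma$ from that time on. We say that the method *stalls*.

It therefore suffices to show that the iteration for the linear system $Jx=0$ leaves $\mathcal D$, and we study that iteration below. Each argument involves finitely many possible iterates. The corners of $\operatorname{sat}$ can thus be rounded just outside $[-1,1]$, which gives a smooth system with the same conclusions.

We use two standard facts.

- Let $Z$ be a sum of indicators with pairwise nonpositive covariances. By Chebyshev's inequality, $Z\ge\frac12\mathbf EZ$ except with probability at most $4/\mathbf EZ$.
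- Let $Z$ be a function of independent blocks, and obtain $Z^{(k)}$ by redrawing block $k$. The Efron–Stein inequality [14] states that $\operatorname{Var}Z\le\frac12\sum_k\mathbf E(Z-Z^{(k)})^2$.

**Example 3.2** (The exponent $1/2$ is optimal). *For $\delta\in(0,2)$ and $\varepsilon\in(0,1/2)$ there is $D$ with the following property. For all $n\ge q$, some diagonal $J$ with entries in $[1,\sqrt D]$ makes the method stall on (3.1) from $x^0=\rho\mathbf 1$, $\rho=q^{-1/2+\varepsilon}$, with probability $1-o(1)$ as $q\to\infty$, uniformly in $n$.*

*Proof.* Let $t=\lceil a\log q\rceil$ and $K=\lfloor t/p\rfloor$, where $a=a(\varepsilon)>0$ is small. Take $J=\operatorname{diag}(\sqrt{\mu_i})$ with $\mu_1=D$. Distribute $\mu_2,\dots,\mu_n$ as evenly as possible over the nodes $1+j/(2t)$, $0\le j\le2t$. An update multiplies each selected $x_i$ by $1-\eta\mu_i$.

We claim that there is an absolute constant $\Gamma>1$ such that, with probability $1-o(1)$, the following holds for all $k\le K$:
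$$\text{at least }\Gamma^{-t}n\text{ indices }i\ge2\text{ satisfy }|x_i^k|\ge\Gamma^{-t}\rho. \tag{3.2}$$
If $p\le1/2$, an index is missed by all $K$ blocks with probability at least $\exp(-2t)$, and Chebyshev's inequality gives (3.2).

If $p>1/2$, then $K\le2t$, and an index lies in all $K$ blocks with probability at least $4^{-t}$. With probability $1-o(1)$, a fraction at least $4^{-t}/2$ of the indices at every node has this property. For these indices $x_i^k=\rho P_k(\mu_i)$, where $P_k$ is a polynomial of degree at most $N=2t$ with $P_k(0)=1$. At $0$, the moduli of the Lagrange basis polynomials for our nodes sum to at most
$$\sum_{j=0}^N\frac{(2N)^N}{j!\,(N-j)!}=\frac{(4N)^N}{N!}\le11^N .$$
Hence $|P_k|\ge11^{-N}$ at some node, which proves (3.2).

Choose $a$ so that $\Gamma^{3t}=O(q^\varepsilon)$. Suppose that (3.2) holds at time $k$ and that $1\in\xi_k$. Except with conditional probability $O(\Gamma^t/q)$, the block contains at least $\Gamma^{-t}(q-1)/2$ of the indices in (3.2). The total probability of an exception over $k<K$ is $O(t\Gamma^t/q)=o(1)$. So, with probability $1-o(1)$, every one of the $K$ blocks that contains index $1$ satisfies
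$$G:=\sum_{i\in\xi\setminus\{1\}}g_i^2\ge\tfrac12\Gamma^{-3t}(q-1)\rho^2\ge D^3 ,$$
provided $q$ is large. As long as $|x_1|\le1$, this gives $\eta\ge\delta G/(2G+D^3)\ge\delta/3$.

Choose $D\ge2$ with $\delta D/3-1\ge\exp(1/a)$. With probability $1-o(1)$, index $1$ is selected at least $t/2$ times. If $x_1$ stayed in $[-1,1]$, we would get $|x_1^K|\ge\rho\exp(t/(2a))\ge q^\varepsilon>1$, a contradiction. ∎

**Example 3.3** (Unbalanced Jacobians). *Fix $\theta,\nu,\nu'>0$ with $\delta\nu'>2\nu$. Let $J$ be any matrix for which $x\mapsto Jx$ satisfies Assumption 2.1. Suppose that at least $\theta n$ of its columns have squared norm at most $\nu$, and at least $\theta n$ have squared norm at least $\nu'$. For large $n$ and $q\le n^{c/\log\log n}$, there is $x^0$ with $\|x^0\|_\infty\le Cq^{-1/2}$ from which the method stalls on (3.1) with probability at least $0.9$. Here the constants depend also on $\theta,\nu,\nu'$.*

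*Proof.* For bounded $q$ we can start outside $\mathcal D$, so let $q$ be large. Put $A=J^TJ$. By greedy selection, choose a set $V$ of $\lfloor n^{1/3}\rfloor$ long columns with mutual distances greater than $4$. Let $\bar V$ be the set of unknowns within distance $2$ of $V$. Choose a set $W$ of at least $cn$ short columns outside $\bar V$, with mutual distances greater than $2$. The columns in $W$ are orthogonal.

Let $h$ be a small constant and $C_0$ a large one. Put
$$\rho=C_0q^{-1/2},\qquad x^0=\rho A^{-1}\mathbf 1_{V\cup W},\qquad K=\lfloor h/p\rfloor .$$
Then $g^0=\rho\mathbf 1_{V\cup W}$, and $\|x^0\|_\infty\le C\rho$ by Lemma 2.2. Let $\mu=\delta\nu'/(2\nu)>1$ and $t=\lceil\log_\mu\sqrt q\rceil$.

*The gradient changes little.* The residual of the linear iteration is nonincreasing, so $\|g^k\|_2^2\le C\rho^2n$. Put $y=\sum_{k<K}\mathbf 1_{\xi_k}|g^k|$. Then $\max_{k\le K}\|g^k-g^0\|_2\le C\|y\|_2$. Splitting $y$ into $p\sum_{k<K}|g^k|$ and a martingale gives $\mathbf E\|y\|_2^2\le Ch\rho^2n$. With probability at least $1-C\sqrt h$ we therefore have, for all $k\le K$,
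$$\|g^k-g^0\|_2^2\le\sqrt h\,\rho^2n. \tag{3.3}$$

*Many long columns are selected $t$ times.* Call $i\in V$ *eligible* if it lies in exactly $t$ of the $K$ blocks, and no other unknown within distance $2$ of $i$ lies in any of them. This has probability at least
$$\binom Kt(p/2)^t(1-Cp)^K\ge\tfrac12\big(h/(4t)\big)^t\ge\tfrac12n^{-1/12},$$
by the bound on $q$. The number of eligible indices thus has mean at least $n^{1/4}/4$. Redrawing a block changes this number by at most the number of elements of $\bar V$ in the old and new blocks. Its variance is therefore at most $CKp|\bar V|\le Cn^{1/3}$.

So, with probability $1-o(1)$, there are at least $n^{1/5}$ eligible indices. Also, with probability $1-O(K(p|\bar V|)^2)=1-o(1)$, no block contains two elements of $\bar V$.

*One of them sees only long steps.* Condition on all intersections $\xi_k\cap\bar V$, and suppose that they have the two properties just stated. If $\xi_k\cap\bar V=\{i\}$, then $\xi'=\xi_k\setminus\{i\}$ is still uniform in the complement of $\bar V$. Call such a step *good* if (3.3) fails at time $k$, or if
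$$|\xi'\cap W|\ge cq\qquad\text{and}\qquad\|(g^k-g^0)_{\xi'}\|_2^2\le8\sqrt h\,\rho^2q .$$
By the inequalities of Chebyshev and Markov, the step is good with probability at least $1/2$, given the past. The indicators of good steps therefore dominate independent fair coins. Different eligible indices use different steps, and $2^t=n^{o(1)}$. Hence, with probability $1-o(1)$, all $t$ steps of some eligible $i$ are good.

Suppose also that (3.3) holds and that $x^k\in\mathcal D$ for all $k\le K$. Then $|g_i^k|\le\|A\|_\infty$. At each of the $t$ steps, $g_\xi=\rho\mathbf 1_{\xi'\cap W}+v$, where
$$\|\rho\mathbf 1_{\xi'\cap W}\|_2^2\ge cC_0^2,\qquad\|v\|_2^2\le8\sqrt h\,C_0^2+\|A\|_\infty^2 .$$
For small $h$ and large $C_0$, the quotient $\|Jg_\xi\|_2^2/\|g_\xi\|_2^2$ exceeds $\nu$ by as little as we wish. Since $\delta\nu'/\nu=2\mu>1+\mu$, we can ensure that $\eta\nu'\ge1+\mu$.

The entry $g_i$ changes only at these $t$ steps, and each multiplies it by $1-\eta A_{ii}\le-\mu$. Thus $|g_i^K|\ge\mu^t\rho\ge C_0>\|A\|_\infty$, a contradiction. So the method stalls with probability at least $1-C\sqrt h-o(1)\ge0.9$. ∎

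Every value $\chi>2$ is attained in Example 3.3 by a diagonal matrix with two distinct entries. For $q=\lfloor\exp\sqrt{\log n}\rfloor$ the radius is then smaller than every power of $1/\log n$. Theorem 2.3 is therefore false for every $\chi_0>2$.

**Example 3.4** (Failure at a fixed block size). *Let $\delta D>2$, let $n$ be even, and let $J$ be block diagonal with $n/2$ cells*
$$\begin{pmatrix}\sqrt D&1/\sqrt2\\0&1/\sqrt2\end{pmatrix}.$$
*For every sufficiently large fixed $q$ there is $\gamma>0$ with the following property. If each cell starts at $(\rho,0)$ with $\rho=(\log n)^{-\gamma}$, the method stalls on (3.1) with probability tending to one as $n\to\infty$.*

*Proof.* Constants may depend on $q$ and $D$ here. Suppose that $q$ cells are in the same state $(u,0)$, $u\ne0$. Let the block consist of the first unknown of one of them and the second unknowns of the others. Then
$$\eta=\delta\,\frac{q-1+2D}{q-1+2D^2},$$
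and the first cell moves to $(-\mu u,0)$. Here $\mu=\eta D-1>1$ for large $q$. Say that a cell has *level* $j$ if its state is $((-\mu)^j\rho,0)$.

Suppose that at least $\theta_jn$ cells have level $j$, and mark them. Call one of the next $n$ iterations *successful* if its block has the above form on marked cells, and none of the other $n-1$ blocks meets these $q$ cells. This has probability at least $2c\theta_j^q$ when $\theta_jn$ is large. Each success leaves a different cell at level $j+1$.

Redrawing one block changes the number of successes by at most $q+1$, so its variance is $O(n)$. Put $\theta_{j+1}=c\theta_j^q$. Except with probability $O(1/(n\theta_{j+1}^2))$, at least $\theta_{j+1}n$ cells have level $j+1$ after these $n$ iterations.

Starting from $\theta_0=1/2$ we get $\log(1/\theta_j)\le Cq^j$. With probability $1-o(1)$, some cell therefore reaches level $j=\lfloor\log\log n/(2\log q)\rfloor$. If $\gamma<\log\mu/(2\log q)$, then $\mu^j\rho>1$ for large $n$. ∎

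**Example 3.5** (Unit columns and very large blocks). *For every $\delta\in(0,2)$ there are banded matrices $J$ with unit columns, satisfying Assumption 2.1 uniformly in $n$, with the following property. For $n^{0.9}\le q\le n/2$, the method stalls on (3.1) with probability $1-o(1)$ from a point with $\|x^0\|_\infty\le4n^{-c/\Lambda}$.*

*Proof.* Choose an integer $s$ with $\delta(s+1)\ge12$. Let $J$ be block diagonal, with $\lfloor\sqrt n\rfloor$ cells $\big((I+\mathbf 1\mathbf 1^T)/2\big)^{1/2}$ of order $s$ and the identity elsewhere. Let $t=\lfloor a\log n/\Lambda\rfloor$, where the constant $a$ is so small that $8^t\le n^{0.1}$ and $(p/2)^{st}\ge n^{-1/4}$. Start from $x^0=2^{1-t}\mathbf 1$.

By Chebyshev's inequality, two events hold with probability $1-o(1)$. First, some cell is wholly contained in each of the first $t$ blocks. Second, each of these blocks contains at least $2^{-t}q/4$ unknowns of the identity part that were not selected before.

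The identity part then contributes some $G\ge8^{-t}q\ge n^{0.8}$ to both the numerator and the denominator of the quotient in (2.1). While the iterates lie in $\mathcal D$, the cells contribute $O(\sqrt n)$, so $\eta\ge\delta/2$. At each step the distinguished cell is multiplied by $1-\eta(s+1)/2\le-2$. The iterates therefore leave $\mathcal D$ within $t$ steps. ∎

## 4. Conclusion

For sparse, uniformly well-conditioned systems, the block size of the SCBGD method controls how accurate the starting point must be. Componentwise errors of size $\rho$ are safe for blocks of size up to about $\rho^{-2}$, apart from logarithms, and this exponent is optimal in the class. The block size may then be doubled after every $O(n)$ column evaluations with the same guarantee. If the columns are first normalized, every block size up to $n^{1-\varepsilon}$ is safe for errors of order $(\log n)^{-d/4}$.

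We have not determined the exact power of the logarithm in Theorem 2.1, nor the behaviour at $\chi=2$. It also remains open whether the logarithm can be removed when $\chi<2$ and $q\le n^{1-\varepsilon}$.
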